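# An Optimal Stepsize Property of Restarted Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric positive definite system $Ax=b$, call a cycle of $s$ gradient steps nonexpansive if its iteration matrix has norm at most one. Suppose that $k$ such cycles, possibly all different, are chosen with full knowledge of $A$, the starting point and $k$. We prove that, in exact arithmetic, the conjugate gradient method restarted every $s$ steps matches their objective value, up to $\varepsilon$ times the initial objective error, once it has made $k+5\ln(1/\varepsilon)+23$ cycles. The delay is independent of $k$, $s$, the dimension and the condition number, and its logarithmic order is optimal. For $s=1$ the same bound holds for the stepsize of Dai and Yang. We also compare with one repeated cycle of $d$ positive stepsizes that may be expansive. A weaker uniform bound then holds if $s\ge 2d-1$, whereas for $s\le 2d-2$ the restarted method can stagnate arbitrarily long.

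**Key words:** linear system, gradient method, restarted conjugate gradient method, cyclic stepsizes, instance optimality.

**Mathematics Subject classification:** 65F10, 90C20.

## 1. Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The solution $x_*$ of
$$Ax=b \tag{1.1}$$
minimizes $f(x)=\frac12x^tAx-b^tx$. We measure the error by
$$E(x)=(x-x_*)^tA(x-x_*)=2\,(f(x)-f(x_*)).$$
Among the gradient methods $x_{j+1}=x_j-\alpha_jg_j$, where $g_j=Ax_j-b$, the constant stepsize $2/(\lambda_1+\lambda_n)$ gives the smallest $\|I-\alpha A\|_2$. Dai and Yang [4] showed that this value can be approached without knowing the eigenvalues. Their stepsize
$$\alpha_j^{DY}=\frac{\|g_j\|_2}{\|Ag_j\|_2} \tag{1.2}$$
converges to it if the initial gradient has components along both extreme eigenvectors. Another rule with this limit is given in [13].

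In the experiments of [4], however, the optimal constant stepsize was clearly slower than both (1.2) and steepest descent. It is optimal for the worst starting point, and need not be good for the actual one. This suggests a more demanding question. *Can a method that knows nothing about the spectrum keep up with stepsizes tuned to the given matrix, starting point and number of iterations?*

The question matters most for cycles of several stepsizes, where tuning gains much more. Chebyshev cycles [14] are the classical example, and gaps in the spectrum allow further gains [11]. Let $\mathcal P_s$ be the set of real polynomials $p$ of degree at most $s$ with $p(0)=1$. A cycle of $s$ gradient steps multiplies the error by $p(A)$, where $p(\lambda)=\prod_{i=1}^s(1-\alpha_i\lambda)$. We call any $p\in\mathcal P_s$ *nonexpansive* if $\|p(A)\|_2\le1$. Every cycle whose repetition converges from all starting points is nonexpansive, although its individual stepsizes may far exceed $2/\lambda_n$. Our competitors are the points
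$$y_k=x_*+p_k(A)\cdots p_1(A)(x_0-x_*). \tag{1.3}$$

The natural method without parameters is the conjugate gradient method restarted every $s$ steps, which we denote by CG($s$). Counting cycles by $j$, it reads
$$x_{j+1}=\arg\min\{E(x):\ x=x_*+v(A)(x_j-x_*),\ v\in\mathcal P_s\}. \tag{1.4}$$
CG(1) is steepest descent. Each cycle of (1.4) is optimal by itself, but it may greatly amplify small components of the error and so slow down all later cycles. Hence nothing obvious relates $x_k$ to $y_k$ when $k\ge2$.

The classical bound $E(x_k)\le\min_{p\in\mathcal P_s}\|p(A)\|_2^{2k}E(x_0)$ ignores how the initial error is distributed over the spectrum. The work of Akaike [1], Forsythe [5] and Colbrook, Stepaniants and Townsend [3] concerns the limiting directions. For steepest descent, orders of convergence under power-law assumptions are known [6, 12]. The closest result that we know is due to Bauschke, Deutsch, Hundal and Park [2]. In the present language, it says that steepest descent is never behind the gradient method with a constant stepsize in $[0,1/\lambda_n]$.

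In this paper we prove that, for every $s$, CG($s$) keeps up with *every sequence* of nonexpansive cycles of length $s$, up to an error $\varepsilon E(x_0)$ and a delay of $5\ln(1/\varepsilon)+23$ cycles. For $s=1$ the stepsize (1.2) has the same property. We also find the exact restart length needed for a uniform bound against a repeated cycle of positive stepsizes that may be expansive (Section 2). Section 3 shows that the logarithmic delay is necessary, and derives the sharp asymptotic worst-case rate of CG($s$) when no lower bound on $\lambda_1$ is available. Section 4 contains some discussions.

## 2. Theoretical Analysis

Arithmetic is exact throughout, $x_0\ne x_*$, and a method that reaches $x_*$ stays there. Our main result is the following.

**Theorem 2.1** *Consider the SPD system (1.1) with any starting point $x_0$. Let $s,k\ge1$, let $p_1,\dots,p_k\in\mathcal P_s$ be nonexpansive, and define $y_k$ by (1.3). Let $\{x_j\}$ be generated by CG($s$). If $0<\varepsilon<1$ and*
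$$J\ge k+5\ln(1/\varepsilon)+23, \tag{2.1}$$
*then*
$$E(x_J)\le E(y_k)+\varepsilon E(x_0). \tag{2.2}$$
*For $s=1$, the same is true of the gradient method with stepsize (1.2).*

The second theorem describes what remains when the competitor may be expansive.

**Theorem 2.2** *Let $\{x_j\}$ be generated by CG($s$), and let $y_k$ be obtained from $x_0$ by repeating one cycle of $d$ positive stepsizes $k$ times.*

*(i) If $s\ge2d-1$, then for every SPD system, starting point, cycle and $k\ge1$,*
$$\frac{E(x_k)}{E(x_0)}\le\left(\frac{E(y_k)}{E(x_0)}\right)^{1/(192s)}. \tag{2.3}$$

*(ii) If $s\le2d-2$, then for each $0<\varepsilon<1$ there is a $k$ with the following property. For every $N\ge1$ there are an SPD system, a starting point and a cycle such that*
$$E(y_k)\le\varepsilon E(x_0)\qquad\text{and}\qquad E(x_N)\ge(1-\varepsilon)E(x_0).$$

Part (ii) with $d=s$ shows that nonexpansiveness cannot be dropped from Theorem 2.1 for any $s\ge2$.

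We first fix the notation. Write $z_+=\max\{z,0\}$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$, and let $\mu_j$ be the measure with mass $\lambda_i\,(u_i^t(x_j-x_*))^2$ at $\lambda_i$. Its total mass is $m_j=E(x_j)$. If $v_j$ is the polynomial leading from $x_j$ to $x_{j+1}$, then
$$d\mu_{j+1}=v_j^2\,d\mu_j.$$
For CG($s$), the polynomial $v_j$ minimizes $\int v^2d\mu_j$ over $\mathcal P_s$, so that
$$\int\lambda\,r\,v_j\,d\mu_j=0\qquad\text{whenever }\deg r\le s-1. \tag{2.4}$$

Suppose that $m_J>0$ and $j<J$. Then $\mu_j$ has more than $s$ atoms. By (2.4), $v_j$ is the orthogonal polynomial of degree $s$ for $\lambda\,d\mu_j$, and so it has $s$ simple positive roots $t_{j,1}<\dots<t_{j,s}$. Their reciprocals are the stepsizes of the cycle. Put
$$\beta_j=\sum_{i}\frac1{t_{j,i}},\qquad v_j^+(\lambda)=\prod_i\Big(1-\frac{\lambda}{t_{j,i}}\Big)_+.$$
Taking $r=v_j/(t_{j,1}-\lambda)$ in (2.4), we see that
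$$\int\frac{\lambda\,v_j^2}{t_{j,1}-\lambda}\,d\mu_j\ge0 \tag{2.5}$$
holds with equality.

For the stepsize (1.2) we have $v_j=1-\beta_j\lambda$ with $\beta_j=\alpha_j^{DY}$. The integral in (2.5) is then $\beta_j(g_j^tg_j-\beta_jg_j^tAg_j)$, which is nonnegative by the Cauchy–Schwarz inequality. Thus (2.5) holds for both methods.

The proof of Theorem 2.1 rests on four lemmas. The first shows that a single number limits the speed of all nonexpansive cycles.

**Lemma 2.3** *Suppose that $A$ has more than $s$ distinct eigenvalues, and let*
$$a=\max\{-p'(0):\ p\in\mathcal P_s\text{ is nonexpansive}\}. \tag{2.6}$$

*(i) Every nonexpansive $p\in\mathcal P_s$ satisfies $|p(\lambda)|\ge(1-a\lambda)_+$ for $\lambda\ge0$.*

*(ii) For each $\xi\in[\frac12,1]$ there is $Q_\xi\in\mathcal P_s$ such that $|Q_\xi(\lambda)|\le e^{-\xi a\lambda}$ on $[0,1/a]$, and $|Q_\xi(\lambda)|\le\max\{e^{-\xi},\xi\}$ at every eigenvalue $\lambda\ge1/a$.*

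**Proof** The nonexpansive polynomials form a compact set containing $1-\lambda/\lambda_n$. Hence a maximizer $P$ exists and $a>0$.

We use Chebyshev's alternation argument. List the values of $P$ at $0$ and at the eigenvalues where $|P|=1$, in increasing order of the argument. If this list had fewer than $s$ sign changes, some polynomial $r$ of degree at most $s-1$ would satisfy $rP>0$ at all these points. For small $\eta>0$ the polynomial $P-\eta\lambda r$ would be nonexpansive and would give a larger value in (2.6). This is impossible, so there are eigenvalues $z_1<\dots<z_s$ with $P(z_i)=(-1)^i$. Consequently
$$P(\lambda)=\prod_{i=1}^s\Big(1-\frac\lambda{\gamma_i}\Big),\qquad 0<\gamma_1<z_1<\gamma_2<\dots<\gamma_s<z_s,\qquad a=\sum_i\frac1{\gamma_i}\ge\frac1{\gamma_1}.$$

Let $p$ be nonexpansive. The polynomial $h=(p-P)/\lambda$ has degree at most $s-1$, and $(-1)^{i-1}h(z_i)\ge0$. The $i$th Lagrange polynomial for the nodes $z_1,\dots,z_s$ has sign $(-1)^{i-1}$ to the left of $z_1$. Hence $h\ge0$ there, and $p\ge P\ge1-a\lambda$ on $[0,1/a]$. This proves (i).

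For (ii), put $u=\lambda/\gamma_1$ and $Q_\xi=(1-\xi u)\prod_{i\ge2}(1-\lambda/\gamma_i)$. If $0\le u\le1$, then $0\le Q_\xi\le e^{-\xi a\lambda}$. If $1\le u\le2$, then $|Q_\xi|\le|1-\xi u|\le\xi$. If $u>2$ and $\lambda$ is an eigenvalue, then
$$|Q_\xi|=|P|\,\frac{\xi u-1}{u-1}\le\xi.$$
These three bounds give (ii). □

Multiplying $A$ and $b$ by a positive constant changes none of the iterates, and (2.2) is homogeneous in the initial error. In Lemmas 2.5 and 2.6 and in the proof of Theorem 2.1, we may therefore assume that
$$a=1,\qquad m_0=1,\qquad m_J>0. \tag{2.7}$$

The next lemma controls the components that a cycle amplifies. The device of dividing $v_j$ by its first linear factor comes from Nemirovskii's analysis of the unrestarted method [10]; see also [8]. We combine it with a weight, which allows the estimate to be carried through the restarts.

**Lemma 2.4** *For either method, suppose that $m_{j+1}>0$.*

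*(i) If $G\ge0$ is nonincreasing on $[0,\infty)$, then $\int G\,d\mu_{j+1}\le\int G\,v_j^+\,d\mu_j\le\int G\,d\mu_j$.*

*(ii) If $\tau\ge0$ and $\tau'=\tau+2\beta_j-\beta_je^{-\tau/(2\beta_j)}$, then $\int e^{-\tau\lambda}d\mu_{j+1}\le\int e^{-\tau'\lambda}d\mu_j$.*

**Proof** Write $t=t_{j,1}$, $u=\lambda/t$ and $v_j=(1-u)\tilde v$. By (2.5),
$$\int G\,d\mu_{j+1}\le\int\Big(G(\lambda)+G(t)\frac{\lambda}{t-\lambda}\Big)v_j^2\,d\mu_j.$$
The integrand is nonpositive for $\lambda\ge t$. Therefore
$$\int G\,d\mu_{j+1}\le\int_{\lambda<t}(1-u)\big[(1-u)G(\lambda)+uG(t)\big]\,\tilde v^2\,d\mu_j. \tag{2.8}$$
For $\lambda<t$ we have $G(t)\le G(\lambda)$ and $0\le\tilde v\le e^{-(\beta_j-1/t)\lambda}\le1$. This gives (i).

For (ii), note that for $B\ge0$ and $0\le u\le1$,
$$e^{-B(1-u)}\le e^{-B/2}+(2u-1)_+\le e^{-B/2}+\frac u2+\frac{u^2}3+\frac{u^3}4.$$
The first inequality follows from monotonicity on $[0,\frac12]$ and convexity on $[\frac12,1]$. The second holds because $1-\frac32u+\frac13u^2+\frac14u^3$ decreases on $[0,1]$ to the value $\frac1{12}$. Using $\ln(1-u)\le-u-\frac{u^2}2-\frac{u^3}3-\frac{u^4}4$ and $\ln(1+z)\le z$, we obtain
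$$(1-u)\big(1-u+ue^{-B(1-u)}\big)\le\exp\big(-2u+ue^{-B/2}\big).$$
Take $G=e^{-\tau\lambda}$ and $B=\tau t$. The integrand in (2.8) is then at most
$$\exp\big(-\lambda\,[\tau+2\beta_j-t^{-1}e^{-\tau t/2}]\big).$$
Since $1/t\le\beta_j$, part (ii) follows. □

It follows that the error is bounded by that of the gradient flow at a time determined by the stepsizes. A related comparison for the unrestarted method, in a statistical setting, appears in [9]. Define
$$\hat\beta_j=\begin{cases}2\beta_j,&\text{if }\beta_j\le12,\\ \beta_j,&\text{if }\beta_j>12.\end{cases}$$

**Lemma 2.5** *For either method, $m_J\le\int e^{-\tau\lambda}d\mu_0$ for some $\tau\ge\sum_{j<J}\hat\beta_j-36$.*

**Proof** Put $\tau_J=0$ and
$$\tau_j=\tau_{j+1}+2\beta_j-\beta_je^{-\tau_{j+1}/(2\beta_j)},\qquad j=J-1,\dots,0.$$
By Lemma 2.4(ii), $m_J\le\int e^{-\tau_0\lambda}d\mu_0$. We always have $\tau_j-\tau_{j+1}\ge\beta_j$. If $\beta_j\le12$, then $\tau_j-\tau_{j+1}$ falls short of $2\beta_j$ by at most
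$$\beta_je^{-\tau_{j+1}/24}\le\int_{\tau_{j+1}}^{\tau_{j+1}+\beta_j}\min\{1,e^{-(z-12)/24}\}\,dz.$$
These intervals do not overlap, and the integral over $[0,\infty)$ equals $36$. Hence $\tau=\tau_0$ has the required property. □

The main step is to show that, on average, the stepsize sums $\beta_j$ are nearly as large as $a$, unless little error is left that a competitor could remove. To measure that error, let
$$w(\lambda)=\min\{2\lambda,1\},\qquad W_j=\int w\,d\mu_j.$$
By (2.7) and Lemma 2.4(i), we have $0<W_j\le m_j\le1$ for $j\le J$.

**Lemma 2.6** *Under (2.7), both methods satisfy*
$$\sum_{j<J}\hat\beta_j\ge2J+4\ln W_J-3. \tag{2.9}$$

**Proof** Consider CG($s$) first. Define
$$\Lambda_j=\int\lambda(1-w)\,d\mu_j,\qquad\theta_j=\max\{\Lambda_j,\ W_j/4\},\qquad h_j=W_j/\theta_j.$$
Since $\lambda(1-w)\le w/2$, we have $2\le h_j\le4$.

By Lemma 2.3(ii), the following inequalities hold at every eigenvalue:
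$$1-Q_1^2\ge2\lambda(1-w),\qquad 1-Q_{1/\sqrt2}^2\ge w/2.$$
For $\lambda\le\frac12$ they follow from $1-e^{-2\lambda}\ge2\lambda(1-\lambda)$ and $1-e^{-\sqrt2\lambda}\ge\lambda$. For $\lambda\ge\frac12$ they follow from $Q_1^2\le1$ and $Q_{1/\sqrt2}^2\le\frac12$. Here we use $e^{-1/\sqrt2}<\frac12$. As $v_j$ is optimal, we conclude that $m_j-m_{j+1}\ge2\theta_j$.

Next, $v_j\ge1-\beta_j\lambda\ge0$ when $0\le\beta_j\lambda\le1$. Hence $1-v_j^2\le2\beta_j\lambda$ for all $\lambda\ge0$, and
$$W_{j+1}-W_j=m_{j+1}-m_j+\int(1-w)(1-v_j^2)\,d\mu_j\le2(\beta_j-1)\theta_j. \tag{2.10}$$

We now introduce the quantity
$$\Psi_j=\min_{\theta\ge\Lambda_j,\ \theta>0}\Big(\frac{W_j}\theta+4\ln\theta\Big)=h_j+4\ln\theta_j=4\ln W_j+h_j-4\ln h_j, \tag{2.11}$$
where the minimum is attained at $\theta_j$. We claim that
$$\Psi_{j+1}-\Psi_j\le\hat\beta_j-2. \tag{2.12}$$

If $\beta_j\le4$, then $|v_j|\le1$ on $[0,\frac12]$, so that $\Lambda_{j+1}\le\Lambda_j\le\theta_j$. We may therefore use $\theta_j$ in the minimum defining $\Psi_{j+1}$. By (2.10),
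$$\Psi_{j+1}\le W_{j+1}/\theta_j+4\ln\theta_j\le\Psi_j+2\beta_j-2.$$

Now let $\beta_j>4$. Since $h-4\ln h$ decreases on $[2,4]$, we have $\Psi_{j+1}\le4\ln(W_{j+1}/2)+2$. By (2.10), $W_{j+1}\le\theta_j(h_j+2\beta_j-2)$. Thus
$$\Psi_{j+1}-\Psi_j\le4\ln\frac{h_j+2\beta_j-2}{2}+2-h_j\le4\ln\beta_j,$$
because the middle expression decreases in $h_j\ge2$. Finally, $4\ln\beta\le2\beta-2$ for $\beta\ge4$, and $4\ln\beta\le\beta-2$ for $\beta\ge12$. This proves (2.12).

The function $h-4\ln h$ varies by $4\ln2-2<1$ on $[2,4]$, and $W_0\le1$. Hence $\Psi_J-\Psi_0\ge4\ln W_J-1$, and summing (2.12) gives (2.9).

Now consider the stepsize (1.2). For $s=1$ we have $a=2/\lambda_n$, so $\lambda_n=2$ by (2.7). Then $g_j^tAg_j\ge\frac12\|Ag_j\|_2^2$, and
$$\frac{\|g_{j+1}\|_2^2}{\|g_j\|_2^2}=2-2\beta_j\frac{g_j^tAg_j}{g_j^tg_j}\le2-\frac1{\beta_j}.$$
Moreover $2\ln(2-1/\beta_j)\le2-2/\beta_j\le\hat\beta_j-2$. Since $\|g_j\|_2^2=\int\lambda\,d\mu_j$, we have $\|g_0\|_2^2\le2$ and $\|g_J\|_2^2\ge W_J/2$. Therefore
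$$\sum_{j<J}(\hat\beta_j-2)\ge2\ln(W_J/4)\ge4\ln W_J-3.\qquad\square$$

We can now prove the two theorems.

**Proof of Theorem 2.1.** There is nothing to prove if $m_J=0$, so assume (2.7). We will show that
$$E(x_J)\le\int(1-a\lambda)_+^{2k}\,d\mu_0+\varepsilon E(x_0). \tag{2.13}$$
By Lemma 2.3(i), the integral is at most $\int p_1^2\cdots p_k^2\,d\mu_0=E(y_k)$, so this suffices. Put $\delta=\varepsilon/2$ and $\ell=\ln(1/\delta)$. Condition (2.1) implies $2J\ge2k+9\ell+39$.

Suppose first that $W_J\le\delta/k$. Let $G=(1-2k\lambda)_+$. Then $G\le(1-\lambda)_+^{2k}$ and $1-G\le kw$. By Lemma 2.4(i),
$$m_J=\int G\,d\mu_J+\int(1-G)\,d\mu_J\le\int G\,d\mu_0+\delta,$$
which gives (2.13).

Suppose next that $W_J>\delta/k$. By Lemmas 2.5 and 2.6, $m_J\le\int e^{-\tau\lambda}d\mu_0$ with
$$\tau\ge2J-4\ln(k/\delta)-39\ge2k+\ell-4\ln(k\delta)\ge\sigma-c,$$
where $\sigma=2k+\ell$ and $c=4k\delta/e$. As $\delta<\frac12$, we have $\sigma-c\ge k$. Hence for all $\lambda\ge0$,
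$$e^{-\tau\lambda}\le e^{-\sigma\lambda}+c\lambda e^{-k\lambda}\le e^{-\sigma\lambda}+\delta.$$
If $\sigma\lambda\ge\ell$, then $e^{-\sigma\lambda}\le\delta$. Otherwise $\sigma(1-\lambda)>2k$, so that
$$2k\ln(1-\lambda)\ge-\frac{2k\lambda}{1-\lambda}\ge-\sigma\lambda.$$
In both cases $e^{-\tau\lambda}\le(1-\lambda)_+^{2k}+2\delta$. Integrating gives (2.13). □

**Proof of Theorem 2.2(i).** Normalize so that $m_0=1$ and the largest stepsize in the cycle is $1$. The polynomial of the cycle is $p=(1-\lambda)\tilde p$, where $|\tilde p|\le1$ on $[0,2]$ and $\tilde p\ge0$ on $[0,1]$. Also $|p|\ge(1-\lambda)_+^d$ for $\lambda\ge0$.

Let $\eta=\int p^{2k}d\mu_0$. By Jensen's inequality, $m_1\le\int p^2d\mu_0\le\eta^{1/k}$. So we may assume that $0<\eta<1$ and $k\ge4$. Let $J=\lfloor k/(2s)\rfloor+1\le k$. We may also assume that $m_J>\eta^{1/(4d)}$, since otherwise (2.3) holds.

Fix $j<J$ and put $T=\sum_{i<j}\beta_i$. The polynomial $\pi=v_0\cdots v_{j-1}$ has $js\le k/2$ linear factors. Lemma 2.4(i) and the concavity of the logarithm give
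$$m_j\le\int v_0^+\cdots v_{j-1}^+\,d\mu_0\le\int\Big(1-\frac{2T\lambda}k\Big)_+^{k/2}d\mu_0,\qquad|\pi(\lambda)|\le\Big(1+\frac{2T\lambda}k\Big)^{k/2}.$$
If $T\ge k/2$, then $m_j\le\int|p|^{k/(2d)}d\mu_0\le\eta^{1/(4d)}$, contrary to our assumption. Hence $\pi^2\le(1+\lambda)^k$. Put $Z=p^2/(1+\lambda)$ and $\rho=\eta^{1/(2k)}$. Since $m_j\ge\eta^{1/2}$, we obtain
$$\frac1{m_j}\int Z^k\,d\mu_j\le\frac{\eta}{m_j}\le\rho^k. \tag{2.14}$$

Because $s\ge2d-1$, the polynomials $R_1=(1-\lambda)\tilde p^2$ and $R_2=(1-\lambda/2)\tilde p^2$ belong to $\mathcal P_s$. We claim that for $\lambda\ge0$,
$$R_1^2\le3Z+9Z^2,\qquad R_2^2\le1-\frac{1-Z^4}{16}. \tag{2.15}$$
The first inequality holds since $R_1^2\le p^2\le3Z$ on $[0,2]$, while $|R_1|=p^2/(\lambda-1)\le3Z$ for $\lambda\ge2$. For the second there are three cases.

- On $[0,1]$ we have $0\le R_2\le(1+p)/2$ and $Z\ge p^3$. Hence $1-Z^4\le12(1-p)\le16(1-R_2^2)$.
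- On $[1,2]$ we have $R_2^2\le\frac14$.
- For $\lambda\ge2$ we have $|R_2|=\frac{(\lambda-2)(\lambda+1)}{2(\lambda-1)^2}Z\le\frac9{16}Z$. Hence $R_2^2\le Z^2/3\le(15+Z^4)/16$.

By (2.14), (2.15) and Jensen's inequality,
$$\frac{m_{j+1}}{m_j}\le\min\Big\{3\rho+9\rho^2,\ 1-\frac{1-\rho^4}{16}\Big\}\le\rho^{1/48}.$$
For the last step, use $3\rho+9\rho^2\le\sqrt\rho$ if $\rho\le\frac1{16}$, and $1-\rho^4\ge1-\rho\ge\frac13\ln(1/\rho)$ otherwise. Since $J>k/(2s)$, it follows that $m_k\le m_J\le\rho^{J/48}\le\eta^{1/(192s)}$. □

**Proof of Theorem 2.2(ii).** Every finitely supported positive measure on $(0,\infty)$ is the measure $\mu_0$ of a diagonal system. So it suffices to construct $\mu_0$ and the cycle.

Let $\nu$ have mass $\varepsilon/(4s)$ at each of $1/s,2/s,\dots,1$, and mass $1-\varepsilon/4$ at a point $z\in(0,1/s)$. Let $v$ minimize $\int v^2d\nu$ over $\mathcal P_s$. It has exact degree $s$. Its values at $0,1/s,\dots,1$ are bounded independently of $z$, so $v(z)\to1$ as $z\to0$. Fix $z$ so that $\int v^2d\nu>1-\varepsilon/2$. Then fix $k$ so that $\int(1-\lambda)^{2k}d\nu<\varepsilon$.

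Let $D\to\infty$ and $M=D^{k+1}$. Form $\mu_0$ by adding to $\nu$ the mass $M^{-2s}/D$ at each of the $2d-2$ *far points*
$$iM,\quad iM+D\qquad(i=1,\dots,d-1).$$
Take the cycle with polynomial $p=(1-\lambda)\prod_{i=1}^{d-1}(1-\lambda/(iM))$. We have $|p|\le1-\lambda$ on $[0,1]$, and $p=O(D)$ at the far points. Hence $\int p^{2k}d\mu_0\le\varepsilon m_0$ for large $D$, and $m_0\to1$.

The moments of $\mu_0$ and $\nu$ up to order $2s$ differ by $O(1/D)$. By (2.4), the coefficients of $v_0$ tend to those of $v$. Thus $|v_0|$ has exact order $M^s$ at the far points, and each of these points has $\mu_1$-mass of exact order $1/D$. Also $m_1\ge\int v^2d\nu>1-\varepsilon/2$.

Since $m_2\le m_0$, it follows that $v_1=O(\sqrt D)$ at the far points. Let $V(u)=v_1(Mu)$, a polynomial of degree at most $s\le2d-2$. The $2d-1$ numbers
$$V(0),\qquad V(i),\qquad\frac{V(i+D/M)-V(i)}{D/M}\qquad(i=1,\dots,d-1)$$
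are all $O(M/\sqrt D)$. As $D/M\to0$, these functionals converge to Hermite interpolation data, which determine a polynomial of degree at most $2d-2$. Hence the coefficients of $V$ are $O(M/\sqrt D)$, and $v_1=1+O(D^{-1/2})$ on $[0,1]$. Consequently $m_2/m_1\to1$.

Finally, the ratios $m_{j+1}/m_j$ are nondecreasing, as in [5]. Indeed, (2.4) and the Cauchy–Schwarz inequality give
$$m_{j+1}=\int v_jv_{j+1}\,d\mu_j\le\sqrt{m_jm_{j+2}}.$$
Therefore $m_N\ge m_1(m_2/m_1)^{N-1}\ge(1-\varepsilon)m_0$ for large $D$. □

## 3. Examples

We illustrate Theorem 2.1 on problems that can be treated in closed form. Let $T_s$ be the Chebyshev polynomial of degree $s$.

The first two examples use a standard worst-case starting point (compare [7]). For $0<z_0<L$, put
$$C(\lambda)=T_s\Big(\frac{L+z_0-2\lambda}{L-z_0}\Big).$$
Let the eigenvalues of $A$ be the points $z_0<\dots<z_s=L$ at which $C(z_i)=(-1)^i$, and let $l_0,\dots,l_s$ be their Lagrange polynomials. Give $z_i$ a mass proportional to $(-1)^il_i(0)>0$. For $\deg r\le s-1$, the integral $\int\lambda\,r\,C\,d\mu_0$ is a multiple of $\sum_il_i(0)z_ir(z_i)=0$. Hence $v_0=C/C(0)$, and $\mu_1$ is a multiple of $\mu_0$. By induction, CG($s$) satisfies
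$$E(x_J)=C(0)^{-2J}E(x_0). \tag{3.1}$$

**Example 3.1 (the logarithmic delay is necessary).** Take $L=1$ and $z_0=\sin^2\frac{\pi}{4s}$. The polynomials
$$p_1=\prod_{i=1}^s(1-\lambda/z_i),\qquad p_2=T_s(1-2\lambda)$$
are nonexpansive, and both come from positive stepsizes. Since $p_2(z_0)=0$, we have $y_2=x_*$. On the other hand, $\operatorname{artanh}\sin\phi\le\tan\phi\le4\phi/\pi$ on $[0,\pi/4]$, so
$$C(0)=\cosh\Big(2s\operatorname{artanh}\sin\frac\pi{4s}\Big)\le\cosh2<4.$$
By (3.1), inequality (2.2) with $k=2$ requires $J>\frac13\ln(1/\varepsilon)$. Thus the delay for CG($s$) has the optimal order in $\varepsilon$, for every $s$.

**Example 3.2 (the sharp rate without a condition number).** Fix $s$. Let $F_J$ be the supremum of $f(x_J)-f(x_*)$ for CG($s$), taken over all SPD systems with $\lambda_n\le L$ and all starting points with $\|x_0-x_*\|_2\le R$. Then
$$F_J=(1+o(1))\,\frac{LR^2}{8e\,s^2J}\qquad\text{as }J\to\infty. \tag{3.2}$$
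Indeed, (2.13) and $\lambda e^{-2ka\lambda}\le1/(2eka)$ give
$$E(x_J)\le\frac{R^2}{2eka}+\varepsilon E(x_0). \tag{3.3}$$
The polynomial $T_s(1-2\lambda/L)$ shows that $a\ge2s^2/L$, and $E(x_0)\le LR^2$. Taking $\varepsilon=J^{-2}$ and the largest $k$ allowed by (2.1) gives the upper bound in (3.2).

For the lower bound, use (3.1) with $z_0=L/(4s^2J)$ and $\|x_0-x_*\|_2=R$. Then $E(x_0)\ge z_0R^2$ and $C(0)=1+\frac1{2J}+O(J^{-2})$, so that $C(0)^{-2J}\to1/e$.

**Example 3.3 (a spectral gap).** Suppose that the eigenvalues lie in $(0,1]\cup[M,M+1]$, where $M\ge1$, and that $\|x_0-x_*\|_2\le R$. Let $s=2$. The polynomial $(1-\lambda)(1-\lambda/M)$ is nonexpansive, so $a\ge1$. The Chebyshev cycle for the whole interval $[0,M+1]$ gives only $a\ge8/(M+1)$. By (3.3), under (2.1),
$$E(x_J)\le\frac{R^2}{2ek}+\varepsilon E(x_0),$$
however large $M$ and however small $\lambda_1$ may be. Thus CG(2) exploits the gap without being told of it.

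## 4. Some discussions

Theorem 2.1 limits what can be gained by tuning nonexpansive cycles. If some choice of them reduces $E$ by a factor $\eta\in(0,1)$ in $k$ cycles, then CG($s$) achieves the factor $2\eta$ within $k+5\ln(1/\eta)+24$ cycles. No multiplicative constant is lost in $k$, which is the dominant term on slowly converging problems.

For $s=1$, the theorem complements the limit theorem of [4]. The stepsize (1.2) keeps up, in the sense of (2.2), with every sequence of stepsizes in $[0,2/\lambda_n]$, including the constant $2/(\lambda_1+\lambda_n)$. This holds from every starting point and at every finite horizon.

The proofs for CG($s$) use only the fact that $v_j$ minimizes $\int v^2d\mu_j$. If $\mu_j$ is given the masses $(u_i^tg_j)^2$ instead, they show that Theorems 2.1 and 2.2 hold for the restarted minimal residual method on SPD systems, with $E(x)=\|Ax-b\|_2^2$. A fixed SPD preconditioner is covered by the usual change of variables.

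Several questions remain. The best coefficient of $\ln(1/\varepsilon)$ in (2.1) lies between $\frac13$ and $5$, and we have not determined it. The threshold $2d-1$ in Theorem 2.2 is exact, but we do not claim that the exponent in (2.3) is sharp. Finally, Lemma 2.4 uses the fact that the spectrum lies on one side of the origin. Indefinite and nonsymmetric systems, as well as the effect of rounding errors, are not covered.
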